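# The Limits of Convexifying Transformers: When simplex attention with a ReLU layer has no exact conic program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergen, Neyshabur and Mehta derived a convex training program for a transformer block by replacing softmax with simplex weights and freezing the gates of the ReLU layer. For two-layer networks, an exact convex program still exists when the gates are unfrozen. We decide whether this remains true for simplex attention, for all but eight pairs of sequence length $n$ and embedding dimension $d$. If $d=2$, an exact semidefinite program exists, and the optimal size of its matrix blocks is $\lceil n/2\rceil+1$. If $d\ge3$ and $(n-1)(d-1)\ge7$, no finite semidefinite program is exact, so two tokens already suffice for failure. If $d\ge3$ and $n\ge21$, adding exponential and power cones does not help. The lower bounds are unconditional. They hold on open sets of datasets, and for Gaussian data with probability tending to one as the sample grows.

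## 1 Introduction

Transformers are trained by local search on nonconvex objectives whose minimizers are poorly understood. For simpler architectures, convex duality describes the minimizers completely. Pilanci and Ergen (2020) showed that weight-decay training of a scalar two-layer ReLU network is a finite second-order cone program. The program can be large, but it is exact and its constraints do not depend on the labels. The gated ReLU, whose activation patterns are fixed in advance, gives an unconstrained variant (Mishkin et al., 2022).

Several papers carry this approach to richer models. Vector-output networks lead to constrained nuclear norms and completely positive cones (Sahiner et al., 2021; Prakhya et al., 2024). ReLU self-attention also leads to constrained nuclear norms (Sahiner et al., 2022). These objects are defined as convex hulls and cannot be passed directly to a solver. Ergen et al. (2022) obtained explicit programs by letting each head take a learned convex combination of the tokens. Their programs are group Lasso problems, including the one for a block with a Fully Connected Network (FCN) layer. That result, their Theorem 3, is stated only for the gated ReLU.

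A separate literature asks which convex sets a conic program can describe at all. Scheiderer (2018) found convex semialgebraic sets with no semidefinite description. Later examples include separable states (Fawzi, 2021), copositive cones (Bodirsky et al., 2022) and some hyperbolicity cones (OpenAI, 2026). Fawzi (2019), Averkov (2019) and Saunderson (2020) proved lower bounds on the size of the blocks in such descriptions. These results concern particular, highly structured sets. They do not say what happens to the regularizer that a network induces on a random dataset.

In this paper, we determine how far the gated result can be extended to the ordinary ReLU. Table 1 summarizes the answer.

**Table 1.** Exact reformulations of simplex attention with a ReLU layer. The lower bounds hold for typical data (Definition 2).

| Dimensions | Exact finite program | Source |
|---|---|---|
| $n=1$ | second-order cone program | Pilanci and Ergen (2020) |
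| $d=1$ | Lasso | Section 3.2 |
| $d=2$ | semidefinite, optimal block size $\lceil n/2\rceil+1$ | Theorem 1 |
| $d\ge3$, $(n-1)(d-1)\ge7$ | no semidefinite program | Theorem 2 |
| $d\ge3$, $n\ge21$ | none, even with exponential and power cones | Theorem 3 |

### 1.1 Contributions

- We show that the kinks of the ReLU can impose prescribed algebraic relations between attention weights and value weights, stably under perturbation of the data.
- We find the optimal block size for $d=2$. In particular, second-order cones suffice for all data exactly when $n\le2$.
- We rule out semidefinite programs of every size for all remaining pairs $(n,d)$ except eight.
- We rule out programs that combine semidefinite cones with any tame cones of bounded dimension, once there are enough tokens.

### 1.2 Notations

There are $N$ samples, $n$ tokens and $h$ heads, and the embedding dimension is $d$. We put $N_0=(n+1)(d+1)$ and $a_+=\max(a,0)$. The unit simplex in $\mathbb R^n$ is $\Delta$. The polar of a set $K$ is $K^\circ$, its gauge is $\|\cdot\|_K$, and the dual of a cone $\mathcal C$ is $\mathcal C^*$. The norm of a polynomial is the Euclidean norm of its coefficients.

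A set or map is *tame* if it is definable, with real parameters, in the ordered real field with the exponential function. Semialgebraic sets, the exponential cone and all power cones are tame. We use two standard facts about both semialgebraic and tame sets (van den Dries, 1998; van den Dries and Miller, 1994). A definable family of nonempty sets has a definable selection. Finitely many definable functions on a nonempty open set are all analytic on some open box inside it.

## 2 Transformer blocks with simplex attention

Given samples $\mathbf X_1,\dots,\mathbf X_N\in\mathbb R^{n\times d}$, labels $\mathbf y\in\mathbb R^N$, $\beta>0$ and $h\ge N+1$, consider

$$
\mathrm{OPT}(\mathbf y)=\min_{\substack{\mathbf w_{1j}\in\Delta\\ \mathbf w_{2j}\in\mathbb R^d,\ w_{3j}\in\mathbb R}}
\frac12\sum_{i=1}^N\Big(\sum_{j=1}^h(\mathbf w_{1j}^\top\mathbf X_i\mathbf w_{2j})_+\,w_{3j}-y_i\Big)^2+\frac\beta2\sum_{j=1}^h\big(\|\mathbf w_{2j}\|_2^2+w_{3j}^2\big). \tag{1}
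$$

This is the FCN model in the proof of Theorem 3 of Ergen et al. (2022), with one output, squared loss and the ordinary ReLU. Our lower bounds also apply with several outputs, since setting the other labels to zero gives back (1).

Let $\mathfrak S_k$ be the family of finite products of positive semidefinite (PSD) cones of size at most $k$, where $k=\infty$ places no bound on the size. Linear, second-order cone and semidefinite programming correspond to $\mathfrak S_1$, $\mathfrak S_2$ and $\mathfrak S_\infty$. Let $\mathfrak T_D$ be the family of finite products of PSD cones of any size and tame closed convex cones in spaces of dimension at most $D$. Below, $\mathfrak F$ denotes any one of these families.

**Definition 1.** A *reformulation over $\mathfrak F$* is an identity

$$
\mathrm{OPT}(\mathbf y)=\inf\{\mathbf c^\top\boldsymbol\xi:\ \boldsymbol\xi\in\mathcal C,\ \mathbf A\boldsymbol\xi=\mathbf b+\mathbf B\mathbf y\}\qquad\text{for all }\mathbf y\in\mathbb R^N,
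$$

with $\mathcal C\in\mathfrak F$. The objects $\mathcal C,\mathbf A,\mathbf B,\mathbf b,\mathbf c$ may depend on the samples and on $\beta$ in any way. A set has an *$\mathfrak F$-lift* if it is an affine image of $\mathcal C\cap\mathcal L$ for some $\mathcal C\in\mathfrak F$ and some affine subspace $\mathcal L$.

The programs of Pilanci and Ergen (2020) and Ergen et al. (2022) have this form, with $\mathfrak F=\mathfrak S_2$. We place no limit on the number of variables or on the time needed to construct the program.

**Definition 2.** A statement holds for *typical data* if both of the following are true.

1. For every $N\ge N_0$, it holds on a nonempty open set of datasets.
2. For independent samples from any distribution whose support contains a neighborhood of $\mathbf 0$, it holds with probability at least $1-Ce^{-cN}$, where $C,c>0$ do not depend on $N$.

For $\mathbf w\in\Delta$ and a unit vector $\mathbf u\in\mathbb R^d$, define

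$$
\boldsymbol\phi(\mathbf w,\mathbf u)=\big((\mathbf w^\top\mathbf X_i\mathbf u)_+\big)_{i=1}^N,\qquad K=\operatorname{conv}\{\pm\boldsymbol\phi(\mathbf w,\mathbf u)\}.
$$

We call $(\mathbf w,\mathbf u)$ a *head*. The first lemma reduces our question to the geometry of $K$.

**Lemma 1.**

*(a) If (1) has a reformulation over $\mathfrak F$, then $K$ has an $\mathfrak F$-lift.*

*(b) If $K^\circ$ has an $\mathfrak S_k$-lift and $k\ge2$, then (1) has a reformulation over $\mathfrak S_k$.*

*(c) If $K$ has no $\mathfrak F$-lift on a nonempty open set of datasets of size $N_0$, then for typical data (1) has no reformulation over $\mathfrak F$.*

## 3 Attention networks with ReLU layers

### 3.1 Tying attention weights to value weights

With frozen gates, the output of a head is linear in $\mathbf w$, so only the vertices of $\Delta$ matter. With the ReLU, an extreme head can instead lie on kinks $\mathbf w^\top\mathbf X_i\mathbf u=0$. These are bilinear equations that tie $\mathbf w$ to $\mathbf u$. We use them to confine heads to a chosen curve or surface.

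We work in coordinates $\mathbf z=(\mathbf p,\mathbf x)\in\mathbb R^{n-1}\times\mathbb R^{d-1}$, where $\mathbf p$ will describe $\mathbf w$ and $\mathbf x$ will describe $\mathbf u$. A function is *biaffine* if it is affine in each of $\mathbf p$ and $\mathbf x$ separately.

A *template* designates one or two coordinates of $\mathbf x$ as parameters, written $\boldsymbol\theta=t$ or $\boldsymbol\theta=(t,s)$. It orders the remaining coordinates of $\mathbf z$ as $z_1,\dots,z_r$ and specifies biaffine functions

$$
\rho_j=c_jz_j-g_j(\boldsymbol\theta,z_1,\dots,z_{j-1}),\qquad c_j\in\{1,t\}.
$$

For $t>0$, the equations $\rho_1=\dots=\rho_r=0$ have a unique solution $\mathbf z=\zeta(\boldsymbol\theta)$. We need only three ways of defining a new coordinate:

- Multiply an earlier coordinate of $\mathbf p$, or $1$, by an earlier coordinate of $\mathbf x$, or $1$.
- Obtain a coordinate of $\mathbf p$ by dividing an earlier coordinate of $\mathbf p$, or $1$, by $t$.
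- Set the coordinate to zero. This extends any template to larger $n$ and $d$.

Put $B=[1,2]\times[0,1]$ and $B_0=[\frac43,\frac53]\times[0,\frac13]$. If there is one parameter, omit the second factors.

**Lemma 2.** *Fix a template, numbers $M,\epsilon>0$ and an integer $m\ge1$. There is a nonempty open set of datasets of size $N_0$, each of which has the following property.*

*There are analytic maps $\tilde\zeta$ and $H$ within $\epsilon$ of $\zeta$ and $\|\mathbf x\|_2^2\circ\zeta$, respectively, in $C^m(B)$. Call*

$$F_q=H-q\circ\tilde\zeta$$

*admissible if $q$ is biaffine, $\|q\|\le M$ and $F_q\ge0$ on $B$. If $K$ has an $\mathfrak F$-lift, then there are $\prod_b\mathcal C_b\in\mathfrak F$ and maps $\boldsymbol\xi_b:B_0\to\mathcal C_b$ such that every admissible function satisfies*

$$
F_q(\boldsymbol\theta)=\sum_b\langle\boldsymbol\eta_b,\boldsymbol\xi_b(\boldsymbol\theta)\rangle\quad\text{on }B_0,\qquad\text{for some constants }\boldsymbol\eta_b\in\mathcal C_b^*. \tag{2}
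$$

*The maps $\boldsymbol\xi_b$ do not depend on $q$. They are semialgebraic if $\mathfrak F=\mathfrak S_k$, and tame if $\mathfrak F=\mathfrak T_D$.*

The passage from a lift to a factorization is due to Gouveia et al. (2013). The work in Lemma 2 lies in realizing the functions $F_q$. Output weights have both signs, so the dual constraint is two-sided and the equations $\rho_j=0$ cannot be enforced by large penalties. We place the template in a spherical cap of radius $O(\kappa)$, where an exact penalty has size $O(\kappa)$ on the whole sphere.

### 3.2 Two-dimensional embeddings

If $d=1$, then $\mathbf u=\pm1$ and $\boldsymbol\phi$ is piecewise affine in $\mathbf w$. Hence $K$ is a polytope and (1) is a Lasso problem. The first nontrivial case is $d=2$.

**Theorem 1.** *Let $d=2$ and $k=\lceil n/2\rceil$. For every dataset, (1) has a reformulation over $\mathfrak S_{k+1}$. For typical data, it has none over $\mathfrak S_k$.*

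Thus three tokens already exclude every group Lasso program, with or without linear constraints. The upper bound uses Scheiderer's (2024) theorem on convex hulls of curves. The lower bound follows the neighborliness idea of Fawzi (2019), Averkov (2019) and Saunderson (2020).

### 3.3 Extension to higher-dimensional embeddings

With one more embedding dimension, no block size is enough in general.

**Theorem 2.** *Let $d\ge3$ and $(n-1)(d-1)\ge7$. For typical data, (1) has no reformulation over $\mathfrak S_\infty$.*

The minimal cases are $(n,d)=(2,8),(3,5),(4,4),(5,3)$. Combined with the positive results, this gives a sharp threshold in each parameter.

**Corollary 1.** *For a given $n$, a semidefinite reformulation exists for all $d$ and all data if and only if $n=1$. For a given $d$, one exists for all $n$ and all data if and only if $d\le2$.*

The proof examines (2) near the edge $s=0$, which is a kink of one ReLU. After rescaling, admissible functions approximate the polynomials

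$$
\big(S-T^2(T-1)\big)^2+\sigma^3(T+\sigma),\qquad S\ge0,\quad\sigma>0. \tag{3}
$$

A lift would make them sums of squares of bounded degree in $T$ and a fixed root of $S$. This fails as $\sigma\to0$. The use of sums of squares against lifts comes from Scheiderer (2018), and fractional powers appear in Bodirsky et al. (2022). The shape of (3), a square plus a function that is nonnegative on its zero set, follows an example of Stengle (1979).

### 3.4 Programs with other cones

Conic solvers also accept exponential and power cones, which are three-dimensional. The next result covers these and every other fixed finite collection of tame cones.

**Theorem 3.** *Let $D\ge6$ be even, $d\ge3$ and $n\ge D(D+1)/2$. For typical data, (1) has no reformulation over $\mathfrak T_D$. In particular, for $n\ge21$, no finite combination of linear, second-order, semidefinite, exponential and power cone constraints is exact.*

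Near a generic point, a cone of dimension $D$ contributes to (2) only a nonnegative polynomial of degree less than $D$. A PSD cone contributes a sum of squares, as in Scheiderer (2018) and Fawzi (2021). With enough tokens, the network produces a polynomial that is not a sum of these two kinds.

## 4 Conclusion

Freezing the gates is essential to the convexification of Ergen et al. (2022). With the ordinary ReLU, semidefinite programming remains exact for one token or for embeddings of dimension at most two. Outside these cases it fails for typical data, with at most eight exceptional pairs of dimensions.

The undecided pairs are $(2,d)$ for $3\le d\le7$, together with $(3,3)$, $(3,4)$ and $(4,3)$. Our results concern exact reformulations and do not exclude approximate ones. The constants in Definition 2 come from hitting a small open set, so we make no claim about the sample size at which failure becomes likely.

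# Appendix

## A Proofs of the results in the main paper

### A.1 Proof of Lemma 1

Sets with $\mathfrak F$-lifts are closed under affine images, affine preimages and finite intersections. We first record that they also behave well under duality.

Let $C=\pi(\mathcal C\cap\mathcal L)$ be nonempty. Replace $\mathcal C$ by its smallest face containing $\mathcal C\cap\mathcal L$, and work in the span of that face. The new cone and its dual belong to $\mathfrak F$. Indeed, faces of products are products of faces, faces of PSD cones are smaller PSD cones, and faces and duals of tame cones are tame. Now $\mathcal L$ meets the interior of $\mathcal C$. By strong conic duality, an affine function $\ell$ satisfies

$$
\ell\ge0\text{ on }C\iff \ell\circ\pi=\eta_0+\langle\boldsymbol\eta,\cdot\rangle\text{ on }\mathcal L\text{ for some }\eta_0\ge0,\ \boldsymbol\eta\in\mathcal C^*. \tag{4}
$$

In particular, the set of affine functions that are nonnegative on $C$ has an $\mathfrak F$-lift.

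Next, balance the norms of $\mathbf w_{2j}$ and $w_{3j}$ and apply Carathéodory's theorem, as in Ergen et al. (2022). This gives

$$
\mathrm{OPT}(\mathbf y)=\min_{\hat{\mathbf y}}\ \tfrac12\|\hat{\mathbf y}-\mathbf y\|_2^2+\beta\|\hat{\mathbf y}\|_K. \tag{5}
$$

The conjugate of $\mathrm{OPT}$ is therefore finite exactly on $\beta K^\circ$.

(a) A reformulation gives a lift of a set lying between the strict epigraph and the epigraph of $\mathrm{OPT}$. The function $(\mathbf y,a)\mapsto a-\mathbf v^\top\mathbf y$ is bounded below on this set exactly when $\mathbf v\in\beta K^\circ$. By (4), $K^\circ$ has a lift. Applying (4) again gives a lift of $K=K^{\circ\circ}$.

(b) We have $\|\hat{\mathbf y}\|_K\le a$ exactly when $a-\hat{\mathbf y}^\top\mathbf v\ge0$ for all $\mathbf v\in K^\circ$. By (4), the epigraph of the gauge has an $\mathfrak S_k$-lift. The squared loss in (5) needs only blocks of size two.

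(c) Multiplying all samples by a positive constant only rescales $K$. So we may assume that the open set contains a product $U_1\times\dots\times U_{N_0}$ of open sets, each with probability at least some $\pi_0>0$. Deleting samples projects $K$ onto a coordinate subspace. Hence any dataset that contains distinct samples from $U_1,\dots,U_{N_0}$ has no lift, and by (a) it has no reformulation.

This proves the first part of Definition 2. For the second, reserve $\lfloor N/N_0\rfloor$ samples for each $U_j$. The probability of missing some $U_j$ is at most $N_0(1-\pi_0)^{\lfloor N/N_0\rfloor}$. ∎

### A.2 Proof of Lemma 2

We treat two parameters. For one parameter, delete everything involving $s$ and add one unused sample.

**Coordinates.** Choose an affine bijection $\mathbf w\mapsto\mathbf p$ from the affine hull of $\Delta$ to $\mathbb R^{n-1}$, and let $\mathcal P$ be the image of $\Delta$. Choose this bijection and $R\ge1$ so that $\zeta(B)$ lies in the interior of

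$$Z=\mathcal P\times\{\|\mathbf x\|_2\le R\}.$$

Increase $R$ until $|q(\mathbf p,\mathbf x)|\le\frac23\|\mathbf x\|_2^2$ for all biaffine $q$ with $\|q\|\le M$, all $\mathbf p\in\mathcal P$ and all $\|\mathbf x\|_2\ge R$. For $0<\kappa\le1/R$, put

$$
\psi_\kappa(\mathbf x)=\frac{2}{\kappa^2}\Big(\sqrt{1+\kappa^2\|\mathbf x\|_2^2}-1\Big)=\frac{2\|\mathbf x\|_2^2}{1+\sqrt{1+\kappa^2\|\mathbf x\|_2^2}}.
$$

As $\kappa\to0$, this converges to $\|\mathbf x\|_2^2$ on $Z$, with all derivatives. The functions $\psi_\kappa-q$ have a common Lipschitz constant $L$ on $Z$.

**A stable exact penalty.** Consider the $r+4$ biaffine functions

$$
\rho_1,\dots,\rho_r,\qquad \ell_1=-s,\quad \ell_2=s-\tfrac12,\quad \ell_3=\tfrac54-t,\quad \ell_4=t-\tfrac74.
$$

Let tildes denote sufficiently small biaffine perturbations of them, and set

$$
\Pi=\sum_j|\tilde\rho_j|+\sum_j(\tilde\ell_j)_+,\qquad \tilde\Phi=(t,-\tilde\ell_1,\tilde\rho_1,\dots,\tilde\rho_r).
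$$

The unperturbed map $\Phi$ is triangular and is an analytic diffeomorphism of $\{t>0\}$. Fix a bounded open box $U\supset Z\cap\{t\ge1\}$ whose closure lies in $\{t>0\}$. Fix also a compact convex neighborhood $B^+\subset\Phi(U)$ of $B\times\{\mathbf 0\}$.

Embeddings of compact boxes are stable under $C^1$-small perturbations. Thus $\tilde\Phi$ is an analytic diffeomorphism from $U$ onto a set containing $B^+$. Its inverse tends to $\Phi^{-1}$ in $C^m(B^+)$ as the perturbation tends to zero. Define

$$\tilde\zeta(\boldsymbol\theta)=\tilde\Phi^{-1}(\boldsymbol\theta,\mathbf 0),\qquad H=\psi_\kappa\circ\tilde\zeta.$$

These maps are analytic and semialgebraic. They satisfy the required $C^m$ bounds when $\kappa$ and the perturbation are small. Moreover, $\tilde\zeta(B)\subset Z$, and $\Pi\circ\tilde\zeta=0$ on $B_0$.

We claim that

$$\operatorname{dist}(\mathbf z,\tilde\zeta(B))\le C\,\Pi(\mathbf z)\quad\text{on }Z,$$

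with $C$ independent of the perturbation. Suppose $\Pi(\mathbf z)$ is below a small fixed constant. Then $t\in[1,2]$ and $-\tilde\ell_1(\mathbf z)\le1$, so $\tilde\Phi(\mathbf z)$ is within $\Pi(\mathbf z)$ of $B\times\{\mathbf 0\}$. The claim follows because $\tilde\Phi^{-1}$ is uniformly Lipschitz on $B^+$. For larger $\Pi(\mathbf z)$, it follows because $Z$ is bounded.

With $\Lambda=LC$, every admissible $F_q$ therefore satisfies

$$\psi_\kappa-q+\Lambda\Pi\ge0\quad\text{on }Z. \tag{6}$$

The constant $\Lambda$ does not depend on $\kappa$.

**The dataset.** Write a unit vector as $\mathbf u=(u_0,\bar{\mathbf u})$. For $u_0>0$, put $\mathbf x=\bar{\mathbf u}/(\kappa u_0)$. Then

$$1=u_0\big(1+\tfrac{\kappa^2}{2}\psi_\kappa(\mathbf x)\big). \tag{7}$$

Call $\{u_0\ge\frac12\}$ the *cap*. It contains all heads with coordinates in $Z$.

For a biaffine $\ell$, define the matrix $\mathbf A_\ell$ by $\mathbf w^\top\mathbf A_\ell\mathbf u=\kappa u_0\ell(\mathbf p,\mathbf x)$. The map $\ell\mapsto\mathbf A_\ell$ is a linear bijection onto $\mathbb R^{n\times d}$, and its norm is bounded uniformly in $\kappa$. Define $\mathbf E$ by $\mathbf w^\top\mathbf E\mathbf u=u_0$. Our base dataset consists of:

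- the matrix $\mathbf E$;
- the $nd$ matrices $\mathbf E+\frac14\mathbf e_i\mathbf e_j^\top$;
- the matrices $\mathbf A_{\rho_j}$ and $\mathbf A_{\ell_j}$.

Since $r=n+d-4$, there are $N_0$ samples. Take any dataset sufficiently close to this one. Its last $r+4$ samples are $\mathbf A_{\tilde\rho_j}$ and $\mathbf A_{\tilde\ell_j}$ for small perturbations as above.

The first $nd+1$ samples have positive preactivations throughout the cap. Their differences from the first sample $\tilde{\mathbf E}$ form a basis close to $\{\frac14\mathbf e_i\mathbf e_j^\top\}$. Hence, on the cap, every form $\mathbf w^\top\mathbf A\mathbf u$ is a combination of coordinates of $\boldsymbol\phi$ with coefficients $O(\|\mathbf A\|)$.

**The dual vector.** Let $F_q$ be admissible. Using the last observation and $|a|=2a_+-a$, we obtain $\mathbf v$ such that

$$
\mathbf v^\top\boldsymbol\phi=u_0\Big(1+\frac{\kappa^2}{2}(q-\Lambda\Pi)\Big)\ \text{ on the cap},\qquad \|\mathbf v-\mathbf e_1\|_1=O\big(\kappa+\|\tilde{\mathbf E}-\mathbf E\|\big).
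$$

The coordinates of $\boldsymbol\phi$ are bounded uniformly in $\kappa$. Choose $\kappa$ small, and then choose the neighborhood of the base dataset small. We obtain $|\mathbf v^\top\boldsymbol\phi-(u_0)_+|\le\frac14$ for every head and every admissible $F_q$. Thus $|\mathbf v^\top\boldsymbol\phi|\le\frac34$ off the cap, and $\mathbf v^\top\boldsymbol\phi>0$ on it.

On the cap, (7) gives

$$1-\mathbf v^\top\boldsymbol\phi=\tfrac{\kappa^2}{2}u_0\,(\psi_\kappa-q+\Lambda\Pi). \tag{8}$$

For $\|\mathbf x\|_2\le R$, this is nonnegative by (6). For $\|\mathbf x\|_2\ge R$, it is nonnegative because $\psi_\kappa\ge\frac23\|\mathbf x\|_2^2$ on the cap. Hence $\mathbf v\in K^\circ$.

**Factorization.** Suppose $K=\pi(\mathcal C\cap\mathcal L)$, reduced as in (4). For $\boldsymbol\theta\in B_0$, select definably a point $\boldsymbol\xi(\boldsymbol\theta)\in\mathcal C\cap\mathcal L$ that maps to the feature vector of the head $\tilde\zeta(\boldsymbol\theta)$. By (4) and (8),

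$$\tfrac{\kappa^2}{2}u_0F_q=\eta_0+\langle\boldsymbol\eta,\boldsymbol\xi\rangle\quad\text{on }B_0.$$

Treat $\eta_0$ as a block of size one and divide by the positive semialgebraic function $\kappa^2u_0/2$. This gives (2). ∎

### A.3 Proof of Theorem 1

**Upper bound.** Fix $\mathbf u$ on the unit circle. The hyperplanes $\mathbf w^\top\mathbf X_i\mathbf u=0$ divide $\Delta$ into polytopes on which $\boldsymbol\phi(\cdot,\mathbf u)$ is affine. Only their vertices are needed to generate $K$.

Each vertex is the unique solution of a system consisting of $\mathbf 1^\top\mathbf w=1$, some number $j\le n-1$ of equations $\mathbf w^\top\mathbf X_i\mathbf u=0$, and $n-1-j$ equations $w_l=0$. By Cramer's rule, its coordinates are ratios of binary forms in $\mathbf u$ of degree $j$, with a common denominator $Q$.

Fix such a system and an activation pattern. As $\mathbf u$ varies, the corresponding feature vectors form a semialgebraic set of dimension at most one. Each coordinate is a binary form of degree $j+1$ divided by $Q$. The set therefore lies in a linear space of dimension at most $j+2\le n+1$.

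Scheiderer (2024, Theorem 1.3) proved that the closed convex hull of a one-dimensional semialgebraic subset of $\mathbb R^l$ has an $\mathfrak S_{1+\lfloor l/2\rfloor}$-lift. So the closed convex hull of each of our finitely many sets has an $\mathfrak S_{k+1}$-lift. The polar $K^\circ$ consists of the $\mathbf v$ for which both functions $1\pm\mathbf v^\top(\cdot)$ are nonnegative on all these hulls. Apply (4) and Lemma 1(b).

**Lower bound.** Use the template $\mathbf x=t$, $\mathbf p=(t^{-1},\dots,t^{-(n-1)})$, and put $G_q=t^{n-1}F_q$. Since $2k-1\le n$, there are biaffine functions $q_0,\dots,q_{2k-1}$ with $t^{n-1}q_i\circ\zeta=t^i$. We take $q$ in their span.

Here and below, the *ideal case* means $\tilde\zeta=\zeta$ and $H=\|\mathbf x\|_2^2\circ\zeta$. In the ideal case, $G_q$ is $t^{n+1}$ minus a polynomial of degree less than $2k$.

Given distinct $t_1,\dots,t_k\in B$, require $G_q$ to have a double zero at each. Equivalently, its divided differences on all initial segments of $(t_1,t_1,\dots,t_k,t_k)$ must vanish. In the ideal case, this is a unitriangular linear system with uniformly bounded entries and right-hand side. A divided difference of order $j$ is bounded by the $C^j$ norm.

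Thus, with $m=2k$ and $\epsilon$ small, the system has a solution with $\|q\|\le M$. Neither $M$ nor $\epsilon$ depends on the $t_i$. Since $2k\le n+1$, decreasing $\epsilon$ also ensures that

$$G_q^{(2k)}=(t^{n+1})^{(2k)}+O(\epsilon)>0\quad\text{on }B.$$

By the Hermite remainder formula, $F_q$ is admissible and vanishes exactly at $t_1,\dots,t_k$.

Suppose a dataset from Lemma 2 has an $\mathfrak S_k$-lift. Choose an open interval $I\subset B_0$ on which all $\boldsymbol\xi_b$ are analytic. Let $L_b$ be the span of the ranges of the matrices $\boldsymbol\xi_b(t)$ for $t\in I$, so that $\dim L_b\le k$.

For each proper subspace of $L_b$, the $t\in I$ at which the range lies in that subspace form a discrete set. We can therefore choose distinct $t_1,\dots,t_k$ successively so that, for every $b$, the span of the chosen ranges grows at each step until it equals $L_b$.

Take the admissible function with these zeros. All terms in (2) are nonnegative, so $\boldsymbol\eta_b\boldsymbol\xi_b(t_i)=\mathbf 0$ for all $b$ and $i$. Then $\boldsymbol\eta_b$ annihilates $L_b$, and $F_q$ vanishes on all of $I$. This is a contradiction. Lemma 1(c) completes the proof. ∎

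### A.4 Local expansions

For a PSD block, $\langle\boldsymbol\eta_b,\boldsymbol\xi_b\rangle=\|\boldsymbol\eta_b^{1/2}\boldsymbol\xi_b^{1/2}\|_F^2$. The PSD terms in (2) are therefore sums of squares from a fixed finite-dimensional space, spanned by the entries of the $\boldsymbol\xi_b^{1/2}$. The number of squares can be taken to be the dimension of that space. We use two classical facts about such spaces.

**Lemma 3.** *Let $V$ be a finite-dimensional space of analytic germs at $\mathbf 0\in\mathbb R^2$. Give the variables weights $a_1,a_2>0$, and let $V_0$ be the span of the lowest-weight parts of the elements of $V$. Then $\dim V_0=\dim V$.*

*Suppose $f_i\in V$, $\delta_i\to0^+$, and the functions $f_i(\delta_i^{a_1}T,\delta_i^{a_2}S)$ are uniformly bounded on a box with nonempty interior. Then a subsequence of them converges locally uniformly on $\mathbb R^2$ to an element of $V_0$.*

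*Proof.* Choose a basis adapted to the filtration of $V$ by weighted order of vanishing. Its lowest-weight parts are linearly independent and span $V_0$. After rescaling and division by suitable powers of $\delta_i$, the basis converges locally uniformly to these polynomials. Boundedness on a box then bounds the coefficients in the rescaled basis. Pass to a subsequence on which they converge. ∎

**Lemma 4 (Puiseux expansion with a parameter).** *Let $V$ be a finite-dimensional space of bounded semialgebraic functions on $B_0\subset\mathbb R^2$. There are $t_0\in(\frac43,\frac53)$ and an integer $k\ge1$ such that, for each $f\in V$, the function $f(t_0+\tau,\omega^k)$ agrees with an analytic germ at the origin for small $|\tau|$ and small $\omega>0$.*

*Proof.* Each element $f$ of a basis satisfies $Q(t,s,f)=0$ for a nonzero squarefree polynomial $Q$, and is continuous off an algebraic curve. For all but finitely many $t_0$, two things hold. First, $f$ is continuous for small $|\tau|$ and small $s>0$. Second, the product of the leading coefficient and the discriminant of $Q$ in its last variable is a power of $s$ times a polynomial that is nonzero at $(t_0,0)$.

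Over a small complex bidisc with $\{s=0\}$ removed, the roots of $Q$ form a finite unbranched covering. They become single-valued after a substitution $s=\omega^k$, and they grow at most like a power of $1/|\omega|$. By continuity, $f$ follows one root. It thus has a Laurent expansion in $\omega$ with analytic coefficients and a finite principal part. The principal part vanishes because $f$ is bounded. Choose $t_0$ and $k$ common to the whole basis. ∎

### A.5 Proof of Theorem 2

**Templates.** Every pair in the theorem dominates one of the following four, so it suffices to use these templates padded with zeros.

| $(n,d)$ | $\mathbf p$ | $\mathbf x$ | $\mu$ | $f(t)$ | $\alpha(t)$ |
|---|---|---|---|---|---|
| $(2,8)$ | $t$ | $t,t^2,t^3,t^4,s,st,st^2$ | 0 | $t^2+t^4+t^6+t^8$ | $1+t^2+t^4$ |
| $(3,5)$ | $t,t^2$ | $t,t^3,s,st^2$ | 0 | $t^2+t^6$ | $1+t^4$ |
| $(4,4)$ | $t,t^2,t^3$ | $t,t^4,s$ | 0 | $t^2+t^8$ | $1$ |
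| $(5,3)$ | $t^{-1},t^{-2},t^{-3},t^{-4}$ | $t,s$ | 4 | $t^6$ | $t^4$ |

In every row, $t^\mu\|\mathbf x\|_2^2=f(t)+\alpha(t)s^2$ on the template. There is also a ten-dimensional space $\mathcal Q$ of biaffine functions that $q\mapsto t^\mu q\circ\zeta$ maps isomorphically onto

$$\mathcal G=\operatorname{span}\{1,t,\dots,t^5,\ s,st,st^2,st^3\}.$$

For $t_0\in[\frac43,\frac53]$, put $\tau=t-t_0$. Write $f$ as its fifth Taylor polynomial at $t_0$ plus $\gamma(t)\tau^6$. The monomial $t^6$ contributes $1$ to $\gamma$, and $t^8$ contributes $t^2+6t_0t+21t_0^2$. In all four rows, therefore,

$$\alpha\ge1,\qquad\gamma\ge1,\qquad(\alpha\gamma)'\ge4\qquad\text{on }[1,2]. \tag{9}$$

Let $\bar\nu=2\max\sqrt{\alpha\gamma}$, with the maximum taken over $t$ and $t_0$.

**Prescribing ten Taylor coefficients.** For an analytic function $G$, let $JG\in\mathcal G$ be the part of its Taylor series at $(t_0,0)$ on the monomials $\tau^i$ with $i\le5$ and $s\tau^j$ with $j\le3$. In the ideal case, $q\mapsto J(t^\mu F_q)$ is an affine bijection from $\mathcal Q$ to $\mathcal G$. With $m=7$ and $\epsilon$ small, it remains one, with inverse bounded uniformly in $t_0$.

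For $g\in\mathcal G$, let $G[g]$ be the function $t^\mu F_q$ with $q\in\mathcal Q$ and $J(t^\mu F_q)=g$. Fix $M$ so that $\|q\|\le M$ whenever the coefficients of $g$ in $(\tau,s)$ are at most $2\bar\nu+1$ in absolute value.

For $\nu\in[\frac14,\bar\nu]$, Taylor's formula gives

$$G_\nu:=G[-2\nu s\tau^3]=a(\tau,s)s^2-2b(\tau)s\tau^3+c(\tau)\tau^6,\qquad b(0)=\nu.$$

In the ideal case, $(a,b,c)=(\alpha,\nu,\gamma)$. In general, the integral form of the remainder shows that $a,b,c$ are within $O(\epsilon)$ of these functions in $C^1$, uniformly in $t_0$ and $\nu$. By (9), we can fix $\epsilon$ so small that on $B$

$$
a,c\ge\tfrac12,\quad 0<b\le2\bar\nu,\quad ac<\bar\nu^2,\quad \partial_\tau(ac-b^2)\ge3,\quad |\partial_s(ac-b^2)|\le\frac1{8\bar\nu}. \tag{10}
$$

Now take any dataset from Lemma 2 for these $M,\epsilon,m$, and suppose that $K$ has an $\mathfrak S_\infty$-lift. By (2), there is a finite-dimensional space $V$ of semialgebraic functions on $B_0$ such that $t^\mu F_q$ is a sum of squares from $V$ whenever $F_q$ is admissible. Only bounded functions can occur in these sums, so we replace $V$ by its subspace of bounded functions. Fix $t_0$ and $k$ from Lemma 4.

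**A function with an isolated zero.** Fix $\lambda\in(\frac12,1)$. Write $a_0=a(0,0)$ and $c_0=c(0)$, which depend continuously on $\nu$. By (10), the ratio $\nu/\sqrt{a_0c_0}$ is at most $\frac12$ at $\nu=\frac14$ and exceeds $1$ at $\nu=\bar\nu$. Choose $\nu$ so that it equals $\lambda$.

We claim that $G_\nu>0$ on $B\setminus\{(t_0,0)\}$. Note that $|\tau|\le1$ on $B$.

- If $\tau\le0$, the middle term is nonnegative, so $G_\nu\ge as^2+c\tau^6>0$.
- If $\tau>0$ and $s\ge8\bar\nu\tau$, then $as\ge2b\tau^3$, so $G_\nu\ge c\tau^6>0$.
- If $\tau>0$ and $s<8\bar\nu\tau$, then (10) gives $ac-b^2\ge(1-\lambda^2)a_0c_0+2\tau>0$. So $G_\nu$ is a positive definite quadratic form evaluated at $(s,\tau^3)\ne\mathbf 0$.

**Inserting the polynomial (3).** For $0<\sigma<1$, the polynomial (3) is nonnegative on $S\ge0$. This is clear for $T\ge-\sigma$. For $T<-\sigma$, the square is at least $T^4\ge\sigma^3|T|$. Define

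$$
P(T,S)=\lambda\Big[\big(S-T^2(T-1)\big)^2+\sigma^3(T+\sigma)\Big]+(1-\lambda)(T^6+S^2).
$$

Then $P=S^2-2\lambda ST^3+T^6+P_1$, where $P_1$ is a combination of $1,T,T^4,T^5$ and $ST^2$. For $\delta>0$, substitute

$$\tau=\delta T,\qquad s=\sqrt{c_0/a_0}\;\delta^3S.$$

In the variables $(\tau,s)$, the polynomial $g_\delta=c_0\delta^6P_1(T,S)$ lies in $\mathcal G$ and has coefficients $O(\delta)$. Put

$$G^\delta=G[-2\nu s\tau^3+g_\delta].$$

The map $g\mapsto G[g]$ is affine. Hence $G^\delta-G_\nu-g_\delta$ is a combination, with coefficients $O(\delta)$, of fixed analytic functions annihilated by $J$. Each of these is $O(\tau^6+s\tau^4+s^2)=O(\tau^6+s^2)$. Our choice of $\nu$ also gives

$$a_0s^2-2\nu s\tau^3+c_0\tau^6=c_0\delta^6(S^2-2\lambda ST^3+T^6).$$

Consequently,

$$
G^\delta=c_0\delta^6P(T,S)+O\big((\delta+|\tau|+s)(\tau^6+s^2)\big). \tag{11}
$$

The main term is at least $(1-\lambda)(c_0\tau^6+a_0s^2)$. So for all small $\delta$, we have $G^\delta\ge0$ on a neighborhood of $(t_0,0)$ in $B$ that does not depend on $\delta$. Outside that neighborhood, $G^\delta$ converges uniformly to $G_\nu$, which is bounded away from zero there. Thus $t^{-\mu}G^\delta$ is admissible for small $\delta$, and $G^\delta$ is a sum of squares from $V$.

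Divide (11) by $c_0\delta^6$. Apply Lemma 3 to the germs from Lemma 4, with weights $1$ for $\tau$ and $3/k$ for $\omega$, on a box in the half-plane $\omega>0$. Each square is bounded by the sum, so we may pass to the limit. After rescaling the second variable by a constant, we find that

$$P(T,W^k)\text{ is a sum of squares of polynomials in }T,W\text{ of degree at most }D_0. \tag{12}$$

Here $D_0$ is the largest degree in the space $V_0$ of Lemma 3. Neither $k$ nor $D_0$ depends on $\lambda$ or $\sigma$.

**The contradiction.** Restrict (12) to the arc

$$\Gamma=\{(T,W):\ 1\le T\le2,\ W\ge0,\ W^k=T^2(T-1)\}.$$

Sums of squares from a finite-dimensional space of continuous functions on $\Gamma$ form a closed cone, because the number of squares is fixed and each is bounded by the sum. On $\Gamma$, the function $\sigma^{-3}P(T,W^k)$ tends to $T+\sigma$ as $\lambda\to1$. Letting $\sigma\to0$ next, we obtain a sum of squares of polynomials $\Sigma(T,W)$ that equals $T$ on $\Gamma$.

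The polynomial $W^k-T^2(T-1)$ is irreducible, by Eisenstein's criterion at $T-1$. It has infinitely many common zeros with $\Sigma-T$, so it divides $\Sigma-T$. Setting $W=0$ gives

$$\Sigma(T,0)=T+O(T^2).$$

This is negative for small $T<0$, which is impossible for a sum of squares. So no dataset in our open set has a lift, and Lemma 1(c) completes the proof. ∎

### A.6 Proof of Theorem 3

**A polynomial outside a closed cone.** Let $\mathcal N$ be the cone of polynomials in $(T,S)$ that are a sum of squares of degree at most $D$ plus a nonnegative polynomial of degree less than $D$. It is closed, since both summands range over closed cones and are bounded pointwise by their sum. The following multiple of Motzkin's polynomial is nonnegative by the AM–GM inequality:

$$P_0=T^{D-6}\,(1+T^4S^2+T^2S^4-3T^2S^2).$$

We claim that $P_0\notin\mathcal N$. The Newton polytope of a nonnegative polynomial has even vertices with positive coefficients, and it contains the Newton polytope of each summand in any decomposition into nonnegative polynomials (Reznick, 1978). The even points of the Newton polytope of $P_0$ are

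$$(D-6,0)+\{(0,0),(2,2),(4,2),(2,4)\}.$$

A nonnegative summand of degree less than $D$ can have only the first two as vertices. Its coefficient of $T^{D-4}S^2$ is therefore nonnegative. A summand $g^2$ has $g\in T^{D/2-3}\operatorname{span}\{1,TS,T^2S,TS^2\}$, so its coefficient of $T^{D-4}S^2$ is a square. These coefficients cannot add up to $-3$, which proves the claim.

Since $\mathcal N$ is closed, we can fix $\lambda>0$ such that

$$P=P_0+\lambda(T^2+S^2)^{D/2}\notin\mathcal N.$$

**Admissible functions.** Use the template with $\mathbf x=(t,s)$ and with $\mathbf p$ listing all nonconstant monomials of degree less than $D$. It needs $D(D+1)/2$ tokens. The functions $q\circ\zeta$ are exactly the polynomials of degree at most $D$. In the ideal case, the same is true of the functions $F_q$.

For $\boldsymbol\theta_0\in B_0$ and $0<\delta\le1$, put

$$g_\delta(\boldsymbol\theta)=\delta^DP\big((\boldsymbol\theta-\boldsymbol\theta_0)/\delta\big)\ \ge\ \lambda\|\boldsymbol\theta-\boldsymbol\theta_0\|_2^D.$$

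These polynomials have uniformly bounded coefficients. Take $m=D+1$, and restrict $q$ to a subspace that $q\mapsto q\circ\zeta$ maps isomorphically onto the polynomials of degree at most $D$. For small $\epsilon$, we can choose $q$ so that $g_\delta$ is the Taylor polynomial of $F_q$ of order $D$ at $\boldsymbol\theta_0$. This $q$ is within $O(\epsilon)$ of the ideal solution. Hence $\|q\|\le M$ and

$$|F_q-g_\delta|\le C\epsilon\,\|\boldsymbol\theta-\boldsymbol\theta_0\|_2^{D+1}\quad\text{on }B,$$

with $M$ and $C$ independent of $\boldsymbol\theta_0$, $\delta$ and $\epsilon$. Fix $\epsilon$ with $2C\epsilon\le\lambda$. Then all these functions are admissible, and

$$\delta^{-D}F_q\big(\boldsymbol\theta_0+\delta(T,S)\big)\to P(T,S)\quad\text{locally uniformly as }\delta\to0. \tag{13}$$

**Choosing the point.** Suppose a dataset from Lemma 2 has a $\mathfrak T_D$-lift. Choose an open box in $B_0$ on which all $\boldsymbol\xi_b$ are analytic, as are the square roots of the PSD blocks. For each of the other blocks, let $V_b$ be the span of the coordinates of $\boldsymbol\xi_b$ on this box, so that $\dim V_b\le D$.

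We claim that, on a dense open subset of the box, no nonzero element of $V_b$ vanishes to order $D$ or more. Let $\mathbf f=(f_1,\dots,f_l)$ be a basis of $V_b$, where we may assume $l\ge1$. Let $L_j(\boldsymbol\theta)\subset\mathbb R^l$ be the span of the derivatives of $\mathbf f$ of order at most $j$.

On a dense open set, the dimensions of $L_0,\dots,L_l$ are maximal, and $\dim L_0=1$. Suppose $L_j=L_{j+1}$ there. Then the derivatives of a local frame of $L_j$ stay in $L_j$, so $L_j$ is locally constant. It contains the values of $\mathbf f$ on an open set, so it equals $\mathbb R^l$ by analyticity and linear independence. The dimensions therefore increase strictly until they reach $l$. Hence $L_{l-1}=\mathbb R^l$, which proves the claim.

**The contradiction.** Choose $\boldsymbol\theta_0$ in all these dense open sets, and substitute (2) into (13). Every summand is nonnegative, and hence locally bounded as $\delta\to0$. Apply Lemma 3 with weights $(1,1)$.

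Along a subsequence, the PSD terms converge to a sum of squares of polynomials. Every other term converges to a nonnegative polynomial, whose degree is less than $D$ by the choice of $\boldsymbol\theta_0$. Thus $P\in\mathcal N$, a contradiction. Lemma 1(c) completes the proof. ∎
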